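# Feedback Subsampling: Nearly I.I.D. Subsamples from Bounded, Low-Bias Density Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diversity subsampling seeks $n$ of $N$ i.i.d. observations that behave like an i.i.d. sample from a uniform or other target distribution. The data density must be estimated, and the estimation error accumulates over the selected points. We show that, for a known target, feedback can cancel the random part of this error. Suppose the ratio of the data density to the target density is at least $\kappa$. Take any estimator of this ratio that uses $m$ observations, has $L^2$ bias $b$, and satisfies a boundedness condition with constant $d$. From
$$N=n/\kappa+O\big(m(\sqrt{dn\ell}+d\ell^2)/\kappa\big)$$
observations, our algorithm selects $n$ whose joint law is within $\epsilon+4b\sqrt{n+\ell}/\kappa$ of the i.i.d. target law in total variation, where $\ell\asymp\log(dn/(\kappa\epsilon))$. No smoothness or parametric form is assumed. The term $n/\kappa$ is needed even if the density is known. For $\kappa=3/8$, $b=0$ and $n\gtrsim d\ell^3$, we prove that the order of $N$ is optimal in the worst case over models, including the logarithm. We also show that, in any model with density ratio bounded above and below, if one point can be selected with error $\delta$ from $\delta^{-o(1)}$ observations, then $n$ points can be selected with any fixed error from $n/\kappa+n^{1/2+o(1)}$.

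## 1. Introduction

When responses can be collected for only part of a large data set, it is useful to control the distribution of the cases that are chosen. The diversity subsampling (DS) algorithm of Shang et al. (2022) aims at an i.i.d. sample from a target density $g$, usually uniform. It draws data points with probabilities proportional to $g/\hat f$, where $\hat f$ estimates the data density $f$.

Shang et al. prove convergence to the target when the true $f$ is used and the subsample size $n$ is fixed. They also argue that no method can stay uniform on a region $\Omega$ once it has selected more than $N|\Omega|\inf_\Omega f$ points there, because the sparsest part of $\Omega$ runs out of data. They call this the *deviation point*. For a general target it is $N\inf f/g$. Their method accepts any density estimator, which raises the question of this paper: what must an estimator achieve for the subsample to remain i.i.d. up to the deviation point?

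Existing general results concern small subsamples or accurate weights. Skare et al. (2003) analyze importance resampling for fixed $n$. Thams et al. (2021) justify resampling for $n=o(\sqrt N)$, and allow estimated weights that converge fast enough. Block and Polyanskiy (2023) determine the cost of selecting one point when the density ratio is known. Jiang et al. (2026) study exact selection for an attribute with finitely many values. In a related model, Canonne et al. (2018) ask when correcting a sample is cheaper than learning its distribution.

There are two direct ways to use an estimator built from a block of $m$ observations. One is to average it over many blocks and treat the average as the truth. The usual guarantee then needs an estimation error below $n^{-1/2}$, and hence many more than $n$ blocks. The other is to use fresh estimates for every candidate, as in a Bernoulli factory (Keane and O'Brien 1994). This spends at least $n$ blocks. Neither guarantee reaches the deviation point.

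We propose the feedback subsampling (FS) algorithm, which reuses each estimate for a random time that depends on the current subsample. We obtain three results for a known target.

First, for any bounded estimator, the data needed beyond the known-density cost amount to about $\sqrt{n\log n}$ blocks. Apart from a chosen tolerance, the error depends on the estimator essentially through its bias alone (Theorem 1).

Second, this is the best possible general guarantee. Some models with an exactly unbiased bounded estimator require that many blocks from every selection rule (Theorem 2). The order of the bias term is also unavoidable (Proposition 1).

Third, selecting many points reduces to selecting one. If the density ratio is bounded above and below over a model, an accurate rule for one point yields a rule for $n$ points whose asymptotic cost per point is that of acceptance-rejection sampling (Theorem 3).

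Section 2 describes the algorithm and Section 3 analyzes it. Section 4 gives the lower bounds. Section 5 treats perturbed data, series estimators and the reduction to one point. Section 6 concludes.

## 2. The FS Algorithm for Subsampling with an Unknown Density

The data $D=(Z_1,\dots,Z_N)$ are i.i.d. *records* with unknown law $P$. Each record $z$ has a covariate $x(z)$, which may be the whole record. All spaces are standard Borel. The target is a known probability measure $G$ on a known set $\Omega$ of covariate values. We assume that
$$P(x(Z)\in A)=\int_A h\,dG\quad(A\subset\Omega),\qquad h\ge\kappa>0\ \text{ on }\Omega. \tag{1}$$
Thus $\kappa\le1$, and $h=f/g$ when densities exist. The target law of a whole record is
$$Q(dz)=\frac{\mathbf 1_\Omega(x(z))}{h(x(z))}\,P(dz).$$
Under $Q$ the covariate has law $G$. The rest of the record, such as a response to be observed later, keeps its conditional law given the covariate.

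A *selection rule* is a randomized map from $D$ to $n$ distinct indices $j_1,\dots,j_n$. Its *error* is the total variation distance between the law of $(Z_{j_1},\dots,Z_{j_n})$ and $Q^{\otimes n}$. The law includes the randomness of the data.

A *block* is a list $W$ of $m$ records. An *estimator* is a jointly measurable function $v_W(x)$ of $W$ and $x\in\Omega$. Write $\|\cdot\|$ for the norm of $L^2(G)$, and put
$$\bar v(x)=E\,v_W(x),\qquad b=\|\bar v-h\|,\qquad W\sim P^{\otimes m}.$$
We assume that, for some $d\ge1$ and all $W$ and $x\in\Omega$,
$$|v_W(x)|\le d,\qquad \|v_W\|^2\le d,\qquad \operatorname{Var}v_W(x)\le d\max\{h(x),\bar v(x)\}. \tag{2}$$
Every estimator with $0\le v_W\le d$ and $\int v_W\,dG\le1$ satisfies (2). Every estimator with $|v_W|\le B$, where $B\ge1$, satisfies it with $d=B^2/\kappa$.

The algorithm runs in continuous time on a deterministic schedule. For a tolerance $0<\epsilon\le1/10$, set
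$$\ell=4\log\frac{4dn}{\kappa\epsilon},\qquad \lambda_0=e^{-\ell},\qquad \Lambda=n+2\sqrt{n\ell}+2\ell.$$
For $s\ge0$, let
$$k(s)=\Big\lceil \frac sm+\frac{16d\ell}{\kappa}\Big\rceil,\qquad a(s)=\kappa-2\sqrt{\frac{\kappa d\ell}{k(s)}}\ \ge\ \frac\kappa2.$$
Define $\tau$ by $\lambda_0+\int_0^\tau a(s)\,ds=\Lambda$. For $0\le t\le\tau$, put
$$k_t=k(\tau-t),\quad a_t=a(\tau-t),\quad \lambda_t=\lambda_0+\int_0^ta_u\,du,\quad R_t=\sqrt{\frac{2d\ell}{\lambda_t}}+\frac{d\ell}{\lambda_t}.$$

The algorithm keeps a current subsample $\mathcal S$, a *window* of $k_t$ blocks, and a *stack* of other records. Its aim is that $\mathcal S$ be a Poisson process with intensity $\lambda_tQ$ at time $t$. The discrepancy of $\mathcal S$ against a function $\psi$ is
$$\Delta_t(\psi)=\frac1{\lambda_t}\sum_{z\in\mathcal S}\psi(x(z))-\int\psi\,dG.$$
We write $[y]_R$ for $y$ clipped to $[-R,R]$.

---

**Procedure 1. FS Algorithm: Feedback Subsampling without Replacement**

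**Input:** $D,\ n,\ G,\ v,\ d,\ \kappa,\ \epsilon$.

1. Set $\mathcal S=\emptyset$. Split the first $mk_0$ records into blocks $W_1,\dots,W_{k_0}$. Put the other records on the stack.
2. For $t\in[0,\tau]$, run the following moves concurrently, with $\hat h=k_t^{-1}\sum_{j\le k_t}v_{W_j}$.
   - *Insertion.* At rate $1$, remove the top record of the stack. Add it to $\mathcal S$ if its covariate lies in $\Omega$, and otherwise discard it.
   - *Deletion.* Discard each $z\in\mathcal S$ at rate $(\hat h(x(z))-a_t)_+/\lambda_t$.
   - *Feedback.* At rate $2R_t$, choose $j\le k_t$ uniformly. With probability $\frac12-[\Delta_t(v_{W_j})]_{R_t}/(2R_t)$, discard $W_j$ and replace it by $m$ records removed from the top of the stack.
   - *Release.* Whenever $k_t$ drops by one, move the last block of the window to the top of the stack.
3. If the stack ever had too few records for a move, or if $|\mathcal S|<n$ at time $\tau$, return $Z_1,\dots,Z_n$.

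**Output:** Otherwise, $n$ records drawn uniformly without replacement from $\mathcal S$.

---

At most $2N/m$ blocks ever enter the window. The procedure therefore needs at most $2N^2/m$ evaluations of $v$ and $2N/m$ integrals $\int v_W\,dG$, which we take to be exact.

If $\hat h$ were equal to $h$, insertions and deletions alone would maintain the Poisson law. Using $\hat h$ disturbs this law by the term $\Delta_t(h-\hat h)$. The feedback move keeps a block longer when its estimate is large where $\mathcal S$ has a surplus. This creates the opposite term $\Delta_t(\hat h-\bar v)$, so only the bias remains. The subsample and the window then stay nearly independent, which is why released blocks can serve as candidates.

***Connection to other sampling methods.*** Insertions and deletions form a spatial birth-and-death process (Preston 1975). Estimating the density from the remaining data follows the updating step of DS. Keeping an unbiased estimate in the state is the idea of pseudo-marginal sampling (Andrieu and Roberts 2009). Cancelling a drift by a state-dependent switching rate is the idea of the Zig-Zag process (Bierkens et al. 2019), and the resulting independence resembles the output theorem of Burke (1956). Square-root savings also occur in adaptive data analysis (Bassily et al. 2016) and sample amplification (Axelrod et al. 2022), for different tasks.

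## 3. Theoretical Performance Analysis

We use two standard facts. The Mecke equation (Last and Penrose 2017, Theorem 4.1) states that a Poisson process $\mathcal S$ with intensity $\lambda Q$ satisfies
$$E\sum_{z\in\mathcal S}H(z,\mathcal S)=\lambda\,E\int H(z,\mathcal S+\delta_z)\,Q(dz)$$
for nonnegative or integrable $H$. Bernstein's inequality (Boucheron et al. 2013, Section 2.8) gives
$$\Pr\big(T>\sqrt{2V\ell}+B\ell\big)\le e^{-\ell} \tag{3}$$
when $T$ is a sum of independent centered variables bounded by $B$ in absolute value and $\operatorname{Var}T\le V$. The same exponential moment bound gives (3) for a centered Poisson sum with summands bounded by $B$. With Doob's inequality, it also covers the running maximum of a compensated Poisson process.

We first study the *ideal process*, in which infinitely many further i.i.d. records lie beneath the stack. Its state is $(\mathcal S,W_1,\dots,W_{k_t},U)$, where $U$ is the infinite stack. It is a Markov process. It does not explode, because every deletion removes an initial or inserted record. Let $\mathcal A_t$ be its generator between release times, and define the product law
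$$\nu_t=\operatorname{Poisson}(\lambda_tQ)\otimes(P^{\otimes m})^{\otimes k_t}\otimes P^{\otimes\infty}.$$

**Lemma 1.** *Assume (1), (2) and $b<\infty$. For each $t$ there is a function $\rho_t$ of the state such that, for all bounded measurable $F$,*
$$\nu_t(\mathcal A_tF)=\nu_t\big(F\,(a_t\Delta_t(1)+\rho_t)\big),\qquad \nu_t|\rho_t|\le\frac{b+5de^{-\ell/2}}{\sqrt{\lambda_t}}.$$

*Proof.* We drop the index $t$ and take expectations under $\nu$.

The top record of the stack has law $P$ and is independent of everything else. Removing it leaves an i.i.d. stack. By the Mecke equation, insertions contribute
$$E\int h(x(z))\,\big(F(\mathcal S+\delta_z)-F(\mathcal S)\big)\,Q(dz)=E[F\,\Delta(h)]. \tag{4}$$

Let $\zeta=(a-\hat h)_+$ and $\psi=(\hat h-a)_+=\hat h-a+\zeta$. Conditioning on the window and applying the Mecke equation again, deletions contribute
$$E\sum_{z\in\mathcal S}\frac{\psi(x(z))}{\lambda}\big(F(\mathcal S-\delta_z)-F(\mathcal S)\big)=-E[F\,\Delta(\psi)]. \tag{5}$$

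Block $W_j$ is replaced at rate $r(W_j)/k$, where
$$r(W)=R-\Delta(v_W)+e(W),\qquad e(W)=\Delta(v_W)-[\Delta(v_W)]_R.$$
Let $\bar r$ and $\bar e$ be the averages over $W\sim P^{\otimes m}$ with $\mathcal S$ held fixed. Then $\bar r=R-\Delta(\bar v)+\bar e$. The state obtained by replacing $W_j$ has law $\nu$ and is independent of the discarded block. Feedback therefore contributes
$$E\Big[F\Big(\bar r-\frac1k\sum_jr(W_j)\Big)\Big]=E\Big[F\Big(\Delta(\hat h-\bar v)+\bar e-\frac1k\sum_je(W_j)\Big)\Big]. \tag{6}$$
The terms $\Delta(\hat h)$ in (5) and (6) cancel. Adding (4)–(6) gives the identity with
$$\rho=\Delta(h-\bar v-\zeta)+\bar e-\frac1k\sum_je(W_j).$$

It remains to bound $\rho$. For fixed $\phi\in L^2(G)$, the variable $\Delta(\phi)$ is centered with variance $\|\phi\|^2/\lambda$. By (2) and (3), $\Pr(|\Delta(v_W)|>R\mid W)\le2e^{-\ell}$. The Cauchy–Schwarz and Jensen inequalities give
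$$E|\bar e|\le E|e(W)|\le\sqrt{2d/\lambda}\;e^{-\ell/2}. \tag{7}$$

Now fix $x$. Put $h^+=\max\{h(x),\bar v(x)\}\ge\kappa$ and $\eta=\sqrt{d\ell/(\kappa k)}\le1/4$, so that $a=\kappa(1-2\eta)$. By (2) and (3), with probability at least $1-e^{-\ell}$,
$$\bar v(x)-\hat h(x)\le\sqrt{2\kappa h^+}\,\eta+2\kappa\eta^2\le2\eta h^+.$$
On this event,
$$a-\hat h(x)\le(1-2\eta)h^+-\hat h(x)\le h^+-\bar v(x)=(h(x)-\bar v(x))_+.$$
Hence $|h-\bar v-\zeta|\le|h-\bar v|$ at $x$. Off the event we still have $0\le\zeta(x)\le2d$. It follows that
$$E\|h-\bar v-\zeta\|\le b+2de^{-\ell/2}.$$
Since $\mathcal S$ is independent of the window under $\nu$, we get $E|\Delta(h-\bar v-\zeta)|\le(b+2de^{-\ell/2})/\sqrt\lambda$. Combining this with (7) and $2+2\sqrt2<5$ proves the lemma. ∎

**Lemma 2.** *Under the assumptions of Lemma 1, the law of the ideal process at time $\tau$ is within*
$$e^{-\ell}+\frac{2\sqrt\Lambda}{\kappa}\big(b+5de^{-\ell/2}\big)$$
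*of $\nu_\tau$ in total variation.*

*Proof.* At time $0$ the distance is $1-e^{-\lambda_0}\le e^{-\ell}$. A release maps the product law with $k$ blocks to the product law with $k-1$ blocks, so it cannot increase the distance.

Consider an interval $[t_0,t_1]$ between releases and a measurable $F$ with $|F|\le1/2$. Let $F_t$ be the expected value of $F$ at time $t_1$, as a function of the state at time $t$. The backward equation is $\partial_tF_t=-\mathcal A_tF_t$. The density of $\nu_t$ with respect to $\nu_{t_0}$ is
$$e^{\lambda_{t_0}-\lambda_t}(\lambda_t/\lambda_{t_0})^{|\mathcal S|},$$
and its logarithmic derivative in $t$ is $a_t\Delta_t(1)$.

The total jump rate is at most a constant times $1+|\mathcal S|$, and $|\mathcal S|$ has all exponential moments under $\nu_{t_0}$. We may therefore differentiate under the integral. Lemma 1 gives
$$\frac{d}{dt}\nu_t(F_t)=\nu_t\big(a_t\Delta_t(1)F_t\big)-\nu_t(\mathcal A_tF_t)=-\nu_t(\rho_tF_t).$$
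So the process started from $\nu_{t_0}$ is within $\frac12\int_{t_0}^{t_1}\nu_t|\rho_t|\,dt$ of $\nu_{t_1}$ at time $t_1$. Markov kernels contract total variation, so these errors add over the intervals. Finally, $a_t\ge\kappa/2$ implies $\int_0^\tau\lambda_t^{-1/2}\,dt\le4\sqrt\Lambda/\kappa$. ∎

**Theorem 1.** *There is an absolute constant $C$ with the following property. Assume (1) and (2), let $0<\epsilon\le1/10$, and suppose that*
$$N\ \ge\ \frac n\kappa+\frac{Cm}{\kappa}\big(\sqrt{dn\ell}+d\ell^2\big). \tag{8}$$
*Then Procedure 1 has error at most $\epsilon+4b\sqrt{n+\ell}/\kappa$.*

*Proof.* We may assume $b<\infty$. Put $A=4dn/(\kappa\epsilon)\ge40n$. Then $e^\ell=A^4$ and $\Lambda\le2n+3\ell\le4A\le e^\ell$.

We first show that the real stack is unlikely to run out. We have $\tau\le2\Lambda/\kappa$. Since $k(s)\ge s/m$,
$$\kappa\tau\le\Lambda+\int_0^\tau2\sqrt{\kappa d\ell m/s}\;ds\le\Lambda+4\sqrt{2md\ell\Lambda}. \tag{9}$$
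Let $I_t$ count insertion moves up to time $t$, and let $J$ count all feedback proposals. Then $I_t$ is a unit-rate Poisson process, and $J$ is Poisson with mean
$$\mu=\int_0^\tau2R_t\,dt\le\frac4\kappa\Big(2\sqrt{2d\ell\Lambda}+d\ell\log\frac{\Lambda}{\lambda_0}\Big)\le\frac8\kappa\big(\sqrt{2d\ell\Lambda}+d\ell^2\big). \tag{10}$$
By (3), with probability at least $1-2e^{-\ell}$,
$$\sup_{t\le\tau}(I_t-t)\le\sqrt{2\tau\ell}+\ell\qquad\text{and}\qquad J\le2\mu+2\ell.$$

At time $t$, at most $I_t+mJ+mk_t$ records are off the stack. Also $mk_t\le\tau-t+17md\ell/\kappa$. On the event above, the number of records off the stack never exceeds
$$\tau+\sqrt{2\tau\ell}+\ell+m\big(2\mu+2\ell+17d\ell/\kappa\big).$$
By (9), (10) and the definition of $\Lambda$, this is at most the right side of (8) for an absolute $C$. On that event the real and ideal processes agree.

Under $\nu_\tau$, the Poisson lower-tail bound gives
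$$\Pr(|\mathcal S|<n)\le e^{-(\Lambda-n)^2/(2\Lambda)}\le e^{-\ell}.$$
Given its size, $\mathcal S$ consists of i.i.d. draws from $Q$. So on $|\mathcal S|\ge n$ the output has law $Q^{\otimes n}$. By Lemma 2, the error of Procedure 1 is at most
$$\frac{2b\sqrt\Lambda}{\kappa}+\frac{10d\sqrt\Lambda}{\kappa A^2}+\frac4{A^4}\ \le\ \frac{4b\sqrt{n+\ell}}{\kappa}+\frac{5\epsilon}{\sqrt A}+\frac{\epsilon}{A^3}.$$
Since $A\ge40$, the last two terms sum to less than $\epsilon$. ∎

**Remark 1.** The value of $\inf h$ need not be known. Given $n$, $N$ and $d$, one can run the procedure with the smallest $\kappa\le1$ satisfying (8), if there is one. The guarantee then holds for every $P$ that satisfies (1) and (2) with that $\kappa$.

For fixed $\kappa$, Theorem 1 gives vanishing error with $N=(1+o(1))n/\kappa$ whenever
$$b=o(n^{-1/2})\qquad\text{and}\qquad m^2d=o(n/\log^2n).$$
The mean squared error of the estimator need not be $o(1/n)$. For $m=1$, its variance after averaging over all the data may decay as slowly as $(\log n)^{-3}$.

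## 4. Optimality of the FS Algorithm

The lower bounds hide a deviation from uniformity in one of many binary digits. The following elementary second-moment bound shows that a selection rule cannot find that digit.

**Lemma 3.** *Fix $\sigma\in\{\pm1\}^r$ with $r\le N$. Take an $r\times M$ array of independent fair signs and overwrite one uniformly chosen column with $\sigma$. This changes the law of the array by at most $\sqrt{2^N/M}$ in total variation.*

*Proof.* The likelihood ratio is $2^r/M$ times the number of columns equal to $\sigma$. Under the original law it has mean $1$ and variance at most $2^r/M$. ∎

**Theorem 2.** *There is an absolute constant $C_0$ with the following property. Let $m,d,n$ be positive integers, let $0<\epsilon\le1/10$, and suppose $n\ge C_0d\log(n/\epsilon)$. Let $G$ be uniform on $[0,1)$. There exist a finite family $\mathcal P$ of densities on $[0,3)$ and an estimator with block size $m$ such that:*

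*(i) for every $P\in\mathcal P$, we have $3/8\le h\le5/8$, condition (2) holds, and $b=0$;*

*(ii) every selection rule with error at most $\epsilon$ for all $P\in\mathcal P$ requires*
$$N\ \ge\ \frac{m}{1400}\sqrt{dn\log(n/\epsilon)}.$$

*Proof.* Put
$$\ell_0=\log\frac n\epsilon,\qquad s=\Big\lceil\frac n{2d}\Big\rceil,\qquad L=\Big\lfloor\frac{\sqrt{s\ell_0}}{240}\Big\rfloor,\qquad K=dL,$$
and let $\gamma=\sqrt{\ell_0/(8s)}$ and $\beta=1/(5L)$. A large $C_0$ makes $n$, $\ell_0$ and $s/\ell_0$ large. We may therefore assume
$$\ell_0\ge64,\qquad 4\beta\le\gamma\le1,\qquad K\ge\frac{\sqrt{dn\ell_0}}{700}\ge4n^{1/4},\qquad de^{-n/(8d)}\le\epsilon. \tag{11}$$
Choose an integer $M$ with $K\sqrt{2^{mK}/M}<\epsilon$. It suffices to rule out $N\le mK/2$.

*The family.* Divide $[0,1)$ into $d$ equal cells, indexed by $c$. Under $G$, the binary digits of the relative position of $x$ within its cell are fair, independent, and independent of the cell. Code the first $LM$ digits as signs $\chi_{i,u}(x)$, for $i\le L$ and $u\le M$. For $\theta\in\{1,\dots,M\}^{d\times L}$, let $P_\theta$ have density
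$$h_\theta=\frac12\Big(1+\frac1{4L}\sum_{i=1}^L\chi_{i,\theta_{c,i}}\Big)\quad\text{on cell }c.$$

Divide $[1,2)$ into $KM$ equal intervals $I_{c,i,u}$. For each of the $K$ *labels* $(c,i)$, spread mass $1/(2mK)$ uniformly on $I_{c,i,\theta_{c,i}}$. A record in this interval is a *key* with label $(c,i)$. Spread the remaining mass uniformly on $[2,3)$.

A block contains a key with probability $p=1-(1-1/(2m))^m>1/4$. If it contains none, let $v_W=1/2$. If its first key lies in $I_{c,i,u}$, let
$$v_W=\frac12+\frac d{8p}\,\chi_{i,u}\,\mathbf 1_{\text{cell }c}.$$
The label of the first key is uniform, so $\bar v=h_\theta$. Moreover,
$$|v_W|\le\frac{1+d}2,\qquad \|v_W\|^2\le\frac{1+d}4,\qquad \operatorname{Var}v_W(x)\le\frac{d}{64p}\le dh_\theta(x).$$
This proves (i).

*A tail event.* Let $S$ be a sum of $s$ independent signs with mean $y$, and put $p_y=\Pr(S\ge\gamma s/2)$. Chebyshev's inequality gives $p_\gamma\ge1-32/\ell_0\ge1/2$. The relative entropy of the signs with mean $\gamma$ from fair signs is at most $s\gamma^2$. Data processing gives $\frac12\log(1/p_0)-\log2\le s\gamma^2$, so
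$$p_0\ge\tfrac14e^{-\ell_0/4}\ge\epsilon/K.$$
On $\{S\ge\gamma s/2\}$, the likelihood ratio of mean $\beta$ to mean $0$ is at least $e^{\beta S-s\beta^2}\ge e^{\beta\gamma s/4}$. Since $\beta\ge48/\sqrt{s\ell_0}$, the last exponent is at least $12/\sqrt8>4$. Thus
$$p_\beta\ge e^4p_0. \tag{12}$$

*The test.* Given $\theta$, test the selected points as follows. Reject if some cell contains fewer than $s$ of them. Otherwise, let $S_{c,i}$ be the sum of $\chi_{i,\theta_{c,i}}$ over the first $s$ selected points in cell $c$. Each label with $S_{c,i}\ge\gamma s/2$ raises an alarm independently with probability $\epsilon/(Kp_0)$. Reject if there is an alarm. By Chernoff's bound and (11), the rejection probability under $G^{\otimes n}$ is at most $de^{-n/(8d)}+\epsilon\le2\epsilon$.

*Its power.* Draw $\theta$ uniformly. Let $T$ specify, for every record, its cell, or its label if it is a key, or that it lies in $[2,3)$. For a record $Z_j$ in cell $c$, put $\sigma_{j,i}=\chi_{i,\theta_{c,i}}(Z_j)$. The pair $(T,\sigma)$ is independent of $\theta$. Given $T$, the rows of $\sigma$ are independent, with probability mass function
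$$2^{-L}\Big(1+\frac1{4L}\sum_i\sigma_{j,i}\Big).$$
So each sign has conditional mean at least $\beta$, given $T$ and all other signs.

Call a label *hidden* if no key carries it. For a hidden label $(c,i)$, consider the array $(\chi_{i,u}(Z_j))$, with one row for each record in cell $c$ and one column for each $u$. Given $(T,\sigma)$, these arrays are independent of each other and of the rest of the data. Each has the overwritten law of Lemma 3.

Replace these arrays by independent fair arrays, leaving $\sigma$ unchanged. This alters the joint law of the data and $\sigma$ by less than $\epsilon$. The test is a randomized function of $T$, $\sigma$ and the selected indices, so its rejection probability also changes by less than $\epsilon$.

In the modified experiment, condition on $T$, the signs of the labels that are not hidden, and the selected indices. The indices carry no further information about the hidden signs. Revealing those signs one at a time shows that they stochastically dominate independent signs with mean $\beta$. Alarms are increasing in the signs, and different labels use disjoint sets of signs. By (12), if at least $K/2$ labels are hidden, the conditional rejection probability is at least
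$$1-(1-e^4\epsilon/K)^{K/2}\ge1-e^{-27\epsilon}.$$

The expected number of keys is $N/(2m)\le K/4$. By Markov's inequality, at least $K/2$ labels are hidden with probability at least $1/2$. Concavity gives $\frac12(1-e^{-27\epsilon})\ge4\epsilon$ for $\epsilon\le1/10$. In the original experiment, the rejection probability averaged over $\theta$ therefore exceeds $3\epsilon$. For some $\theta$, the error exceeds $3\epsilon-2\epsilon=\epsilon$. ∎

Every rule also needs $N\ge n$. For $\kappa=3/8$, $b=0$ and $n$ at least a large constant times $d\ell^3$, Theorems 1 and 2 show that the worst-case data requirement is
$$\Theta\Big(n+m\sqrt{dn\log(n/\epsilon)}\Big).$$
This concerns the total $N$. It does not identify the exact excess over $n/\kappa$ when that term dominates, and particular models can be easier.

The next result shows that the leading constant and the bias term are also necessary. Part (a) formalizes the depletion argument of Shang et al. (2022). The proof is in Appendix A.

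**Proposition 1.** *(a) Fix $P$ satisfying (1), and let $\kappa_*$ be the essential infimum of $h$ under $G$. If $n\to\infty$ and $\limsup\kappa_*N/n<1$, then the error of every selection rule tends to $1$, even if the rule knows $P$.*

*(b) Let $G$ be uniform on $[0,1)$, let $0<b\le1/4$, and let $n\le N$. There is a finite family with $h\ge3/4$ on which the estimator $v\equiv1$ has bias $b$ and every rule has worst-case error at least $c_0\min\{1,b\sqrt n\}$. Here $c_0>0$ is an absolute constant.*

## 5. Applications of the FS Algorithm

### 5.1. Perturbed Data from an Arbitrary Distribution

Shang et al. (2022) add Gaussian noise before estimating the density, to accommodate discrete and mixed data. For the perturbed coordinates, an exactly unbiased estimator is always available.

**Corollary 1.** *Let $X_i$ be i.i.d. from any law on $\mathbb R^q$, and let $\tilde X_i=X_i+\sigma\xi_i$, with $\sigma>0$ and independent standard normal vectors $\xi_i$. Let $f_\sigma$ be the density of $\tilde X_i$. Let $\Omega$ be a given bounded set of positive volume, and take*
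$$0<\kappa\le|\Omega|\inf_\Omega f_\sigma,\qquad m=1,\qquad d=\max\{1,|\Omega|(2\pi\sigma^2)^{-q/2}\}.$$
*If (8) holds, Procedure 1 selects $n$ records whose perturbed coordinates are within $\epsilon$ of an i.i.d. uniform sample on $\Omega$ in total variation.*

*Proof.* Take $Z=(X,\tilde X)$ and $x(Z)=\tilde X$. Let $v_Z(x)=|\Omega|\varphi_\sigma(x-X)$, where $\varphi_\sigma$ is the density of $\sigma\xi_1$. Then $0\le v_Z\le d$, $\int v_Z\,dG\le1$ and $\bar v=|\Omega|f_\sigma=h$. Apply Theorem 1. ∎

The infimum is always positive. So for fixed $\sigma$ and $\Omega$, the deviation point of the perturbed data is attained to first order, even if the original law has atoms or is singular.

### 5.2. Series Estimators

For series estimators, the subsampling error is controlled by the approximation error of the model.

**Corollary 2.** *Suppose $\kappa\le h\le H$. Let $\phi_1,\dots,\phi_J$ be orthonormal in $L^2(G)$ with $\sum_j\phi_j^2\le B$, and let $\Pi$ be the projection onto their span. If (8) holds with $m=1$ and $d=HB/\kappa$, then $n$ records can be selected with error at most*
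$$\epsilon+4\|h-\Pi h\|\sqrt{n+\ell}/\kappa.$$

*Proof.* Let $v_Z(x)=\sum_j\phi_j(x(Z))\phi_j(x)$ when $x(Z)\in\Omega$, and $v_Z=0$ otherwise. Then $\bar v=\Pi h$, $|v_Z|\le B$, $\|v_Z\|^2\le B$ and $Ev_Z(x)^2\le HB\le dh(x)$. Apply Theorem 1. ∎

For example, let $G$ be uniform on $[0,1]^q$. Suppose $\kappa\le h\le H$ and the Fourier coefficients $h_\omega$ satisfy the mixed smoothness condition
$$\sum_{\omega\in\mathbb Z^q}|h_\omega|^2\prod_{i=1}^q(1+|\omega_i|)^{2s}\le B_0$$
for some $s>1/2$. Keep the frequencies with $\prod_i(1+|\omega_i|)\le n^\alpha$, where $1/(2s)<\alpha<1$. Then $B=J=O(n^\alpha\log^{q-1}n)$ and $\|h-\Pi h\|=O(n^{-\alpha s})$. With $\epsilon=1/n$, the error tends to zero for $N=(1+o(1))n/\kappa$. The condition $s>1/2$ is the same in every fixed dimension.

### 5.3. From One Point to Many

With $f$ known, Shang et al. (2022) pass from one selected point to a fixed number by induction. The following theorem makes this passage when $f$ is unknown and $n$ grows. Here each record equals its covariate.

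**Theorem 3.** *Let $\mathcal P$ be any family with $\kappa\le h\le H$, where $H\ge1$. Suppose that, for every $\delta>0$, some rule selects one of $r(\delta)$ records with error at most $\delta$ throughout $\mathcal P$. There are constants $c',C'>0$, depending only on $\kappa$ and $H$, such that the following holds. For $0<\epsilon\le1/10$ and $\delta=c'(\epsilon/n)^3$, some rule selects $n$ records with error at most $\epsilon$ throughout $\mathcal P$ whenever*
$$N\ \ge\ \frac n\kappa+C'\,r(\delta)^2\sqrt n\,\log^5(n/\epsilon).$$

*Proof.* Let $r=\max\{r(\delta),\lceil1/\kappa\rceil\}$. By ignoring extra inputs and permuting the inputs at random, we obtain a symmetric one-point rule on $r$ records. Let $w(x)\in[0,1]$ be the probability that it selects its first input when that input is $x$, given the other $r-1$ inputs. Put $\bar w=Ew$. On $\Omega$, the selected point has $G$-density $rh\bar w$. Hence
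$$\int|rh\bar w-1|\,dG\le2\delta. \tag{13}$$

We invert $\bar w$ by a truncated geometric series. Let $A=\lceil H\log(1/\delta)\rceil\ge H$. From one block of $m=Ar^2$ records, form independent copies $w_1,\dots,w_{Ar}$ of $w$, and set
$$v=\frac1r\sum_{l=0}^{Ar-1}\prod_{i=1}^l(1-w_i).$$
Then $0\le v\le A$, so (2) holds with $d=A^2$. Also $\bar v=\Psi(\bar w)$, where $\Psi(u)=r^{-1}\sum_{l<Ar}(1-u)^l$.

On $[0,1]$ we have $|\Psi'|\le A^2r/2$. At $u_0=1/(rh)\in(0,1]$,
$$|\Psi(u_0)-h|=h(1-u_0)^{Ar}\le He^{-A/H}\le H\delta.$$
With (13), this gives $\int|\bar v-h|\,dG\le H\delta+A^2\delta/\kappa$. Since $|\bar v-h|\le A$, we obtain $b^2\le2A^3\delta/\kappa$.

Apply Theorem 1 with tolerance $\epsilon/2$. The square of its bias term is at most a constant, depending on $\kappa$ and $H$, times $n\delta\log^4(1/\delta)$. For small $c'$ this is at most $\epsilon^2/4$. The second term of (8) is
$$\frac{Cr^2}{\kappa}\big(A^2\sqrt{n\ell}+A^3\ell^2\big),$$
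and both $A$ and $\ell$ are $O(\log(n/\epsilon))$. ∎

In particular, if $r(\delta)=\delta^{-o(1)}$, then $N=n/\kappa+n^{1/2+o(1)}$ suffices for fixed $\epsilon$. However expensive the first point is, the cost per point tends to $1/\kappa$.

## 6. Conclusions

For a known target and a density ratio bounded below, the FS algorithm turns any bounded estimator with small enough bias into a nearly i.i.d. subsample. The estimator's randomness costs about $\sqrt{n\log n}$ blocks of data, and some models require that many. When this cost is $o(n)$ and the bias is $o(n^{-1/2})$, the deviation point is attained without knowing the density.

Two questions remain open. The feedback move integrates against $G$, so, unlike DS, it needs the target region in advance. A region can be chosen from independent pilot data, but uniformity on an unknown support is not covered. The cancellation also uses the fact that $\hat h$ is an average over blocks. We do not know whether a similar guarantee holds for a stable nonlinear estimator fitted once to all the data.

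## Appendix A. The Deviation Point and the Cost of Bias

*Proof of Proposition 1.* (a) Choose $\kappa'>\kappa_*$ and $\eta<1$ with $\limsup\kappa'N/n<\eta$. The set $A=\{x\in\Omega:h(x)<\kappa'\}$ has $G(A)>0$. With probability tending to $1$, the entire data set has fewer than $\eta nG(A)$ covariates in $A$. An i.i.d. target sample of size $n$ has more than this number with probability tending to $1$.

(b) Let $\chi_\theta$ be the $\theta$-th binary digit, coded as a sign, and take $h_\theta=1+b\chi_\theta$ for $\theta\le M$. Draw $\theta$ uniformly. The signs $\chi_\theta(Z_j)$ are i.i.d. with mean $b$. By Lemma 3, up to total variation $\sqrt{2^N/M}$, we may take them to be independent of the data, and hence of the selected indices.

Let $s=\min\{n,\lfloor b^{-2}\rfloor\}$ and $t=1/(2\sqrt s)$. Let $S$ be the sum of these signs over the first $s$ selected points. In the modified experiment,
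$$Ee^{\mathrm itS}=(\cos t+\mathrm ib\sin t)^s.$$
Its modulus is at least $1-st^2/2=7/8$. Its argument, $s\arctan(b\tan t)$, lies in $[b\sqrt s/4,\,1]$. Hence $E\sin(tS)\ge b\sqrt s/10$, whereas this expectation is $0$ under $G^{\otimes n}$. Since $b\sqrt s\ge\frac12\min\{1,b\sqrt n\}$, taking $M$ large proves the claim. ∎
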